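# DATA-INDEPENDENT GAUSSIAN MEMORY STEERS THE PROBABILITY FLOW TO OPTIMAL TRANSPORT FOR BOUNDED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generative models with fractional noise carry their memory in auxiliary Gaussian variables. Recent work shows that, in continuous time, this memory affects the training loss and the stochastic sampler only through the noise schedule. We show that deterministic sampling behaves differently. We construct one sequence of linear Markovian lifts of the Ornstein–Uhlenbeck process, with scalar coefficients that depend on neither the data nor the dimension. For every compactly supported data distribution, their probability flows with the exact score pair noise and data by the optimal transport map in the limit. The visible forward process and the score to be learned remain the standard ones.

We also determine all such limits. A rule that couples each compactly supported distribution to a Gaussian is attained, uniformly over data in any fixed ball, if and only if it is continuous, commutes with rigid motions and preserves products. The same couplings are attained by suitable Markovian approximations of the fractional interpolant $(1-t)X(0)+B_H(t)$, for every Hurst index. The results are qualitative: we do not bound the number or the speeds of the memory variables needed for a given accuracy.

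## 1 INTRODUCTION

A deterministic generative model pairs each noise sample with a data sample. The optimal transport (OT) pairing is especially desirable, because the straight lines joining optimally paired points do not cross. Khrulkov et al. (2023) conjectured that the probability flow of a diffusion model finds this pairing. Lavenant & Santambrogio (2022) showed that in general it does not.

Generative Fractional Interpolants (GFI) (Anonymous, 2026) seek better trajectories by giving the noise memory. They approximate fractional Brownian motion (fBM) with Ornstein–Uhlenbeck (OU) variables and one further variable that holds the terminal value of the noise. Their trajectories become straight but cross, and that paper leaves open how OT can be brought into the framework. Later work gives reason for doubt: linear Gaussian models with memory have the same training loss and the same effective reverse-time SDE as a Brownian model with another schedule (Knochenhauer, 2026; Zhao et al., 2026).

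We show that memory suffices for OT. Let $s_t$ be the ordinary score of the OU process. We study the equation

$$\dot x=-x-s_t(x)+\sum_{k=1}^K h_k(t)\,y_k,\qquad \dot y_k=h_k(t)\,s_t(x),\tag{1}$$

which is the probability flow of a linear Gaussian model with $K$ memory variables. The scalar functions $h_k$ are fixed before any data are seen. For compactly supported data and exact scores, our contributions are:

- We construct one sequence of functions $h$ for which Eq. (1) computes the OT map in the limit, for all data distributions in all dimensions (Cor. 1).
- We characterize the coupling rules that Eq. (1) approximates uniformly over bounded data (Thm. 1). They also include entropic OT.
- We obtain the same couplings from Markovian approximations of fractional interpolants, by writing the desired noise sample into the terminal-value variable (Thm. 2).

## 2 RELATED WORK

**Memory in the driving noise.** Daems et al. (2024) and Nobis et al. (2024) approximate fBM by OU processes that share one Brownian motion. The idea of storing the terminal value as a state variable, which we use in Sec. 5, is from Anonymous (2026). Han (2026), Knochenhauer (2026) and Zhao et al. (2026) reduce models with Gaussian memory to Brownian ones. These reductions concern the stochastic dynamics and the loss, and our results are consistent with them. Hamiltonian terms in diffusion models appear in Dockhorn et al. (2022). Our lift is a non-canonical, or all-pass, representation of Brownian motion, a classical notion (Hida, 1960; Lindquist & Picci, 2015).

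**Diffusion models and optimal transport.** Without memory, the probability flow yields the heat-flow map of Kim & Milman (2012). It is optimal for one-dimensional, radial or Gaussian data, but not in general (Lavenant & Santambrogio, 2022). Tanana (2017) gave an earlier counterexample with a non-isotropic reference measure. Methods that aim at OT or at straight paths solve transport problems on minibatches (Tong et al., 2024), retrain iteratively (De Bortoli et al., 2021; Liu et al., 2023), or redesign the prior (Malnick et al., 2026). To our knowledge, no earlier work obtains OT for general bounded data from the probability flow of a data-independent linear Gaussian process.

**Ensemble control.** Steering a family of systems with one control, through Lie brackets and polynomial approximation, goes back to Li & Khaneja (2006); see also Agrachev et al. (2016). Agrachev & Kazandjian (2026) study the control of volume-preserving diffeomorphisms. We borrow this general strategy. Our main new step is a rigidity lemma, which identifies what scalar controls can distinguish when the unknown parameter is an entire data distribution. It needs no genericity assumption.

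## 3 PRELIMINARIES

Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$. Let $\mathcal P_{d,R}$ be the set of laws supported in the closed centered ball of radius $R$. It is compact in the weak topology.

**Score-based diffusion models.** Put $c_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. The OU process $\mathrm dX=-X\,\mathrm dt+\sqrt2\,\mathrm dB$ with $X(0)\sim\mu\in\mathcal P_{d,R}$ has density $p_t$ and score

$$s_t(x)=\nabla\log p_t(x)=\frac{c_t\,m_t(x)-x}{\sigma_t^2},\qquad m_t(x)=\mathbb E[X(0)\mid X(t)=x].\tag{2}$$

For $t>0$, the function $\log p_t$ is real-analytic and $|m_t|\le R$. The derivatives of $m_t$ are scaled posterior cumulants, so they are bounded. All these functions are jointly continuous in $(t,\mu,x)$.

**Markovian lifts.** A model with memory has a state $Z=(X,Y_1,\dots,Y_K)$ that solves

$$\mathrm dZ=F(t)Z\,\mathrm dt+G(t)\,\mathrm dB.\tag{3}$$

Here $F(t)\in\mathbb R^{(K+1)\times(K+1)}$ and $G(t)\in\mathbb R^{K+1}$ act identically on each of the $d$ coordinates. If $Z(t)$ has density $q_t$, its probability flow is $\dot z=Fz-\frac12GG^{\mathsf T}\nabla\log q_t(z)$ (Song et al., 2021).

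**Couplings.** Since our coefficients do not depend on the data, we consider all data distributions at once.

**Definition 1 (Natural coupling rule)** *A coupling rule assigns to every $d$ and every compactly supported law $\mu$ on $\mathbb R^d$ a coupling $\Pi_\mu$ of $\mu$ and $\gamma$. It is natural if the following hold.*

- *(N1) The map $\mu\mapsto\Pi_\mu$ is weakly continuous on each $\mathcal P_{d,R}$.*
- *(N2) If $(X,\xi)\sim\Pi_\mu$, $Q$ is orthogonal and $x_*\in\mathbb R^d$, then $(QX+x_*,Q\xi)\sim\Pi_{\mathrm{Law}(QX+x_*)}$.*
- *(N3) Up to the ordering of coordinates, $\Pi_{\mu\otimes\mu'}=\Pi_\mu\otimes\Pi_{\mu'}$.*

The coupling that minimizes $\mathbb E|X-\xi|^2$ is unique and has the form $X=T_\mu(\xi)$ (Brenier, 1991). Uniqueness gives (N2) and (N3), and stability gives (N1) (Villani, 2009, Theorem 5.20). Entropic OT adds a fixed positive multiple of $D_{KL}(\,\cdot\,\|\mu\otimes\gamma)$ to the cost. It is natural for the same reasons, using superadditivity of relative entropy and the stability theorem of Ghosal et al. (2022).

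## 4 STEERING THE PROBABILITY FLOW VIA MEMORY

Our memory variables are OU processes with time-dependent speeds, all driven by one Brownian motion.

**Definition 2 (All-pass lift)** *Let $h:[0,\tau]\to\mathbb R^K$ be piecewise constant and zero near $t=0$, with at most one nonzero component at each time. Let $X(0)\sim\mu$, $Y(0)\sim\gamma^{\otimes K}$ and $B$ be independent. The lift defined by $h$ is*

$$\mathrm dY_k=-h_k^2Y_k\,\mathrm dt-\sqrt2\,h_k\,\mathrm dB,\qquad \mathrm d\hat B=\mathrm dB+\sqrt2\sum_kh_kY_k\,\mathrm dt,\qquad \mathrm dX=-X\,\mathrm dt+\sqrt2\,\mathrm d\hat B.$$

**Proposition 1 (The memory is hidden)** *The process $\hat B$ is a Brownian motion independent of $X(0)$. The vector $Y(t)\sim\gamma^{\otimes K}$ is independent of $(X(s))_{s\le t}$. The probability flow of $(X,Y)$ is Eq. (1). If this flow starts from $p_\tau\otimes\gamma^{\otimes K}$ at time $\tau$, then $x(0)=\lim_{t\downarrow0}x(t)$ exists almost surely and has law $\mu$.*

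The proof is in Sec. A. Thus $X$ is the standard forward process, and the exact stochastic time reversal produces a coupling that does not depend on $h$. For the deterministic flow of Prop. 1 we write

$$\Gamma^h_\mu=\mathrm{Law}\big(x(0),x(\tau)\big).$$

**Theorem 1 (Couplings attainable with memory)** *A coupling rule $\Pi$ is natural if and only if there is a sequence of all-pass lifts $h^n:[0,\tau_n]\to\mathbb R^{K_n}$, independent of the data and of the dimension, such that for all $d$ and $R$,*

$$\sup_{\mu\in\mathcal P_{d,R}}W_2\big(\Gamma^{h^n}_\mu,\Pi_\mu\big)\longrightarrow0.$$

A generative model starts from pure noise instead of $p_\tau$. The next statement accounts for this.

**Corollary 1 (Optimal transport from the ordinary score)** *Let $h^n$ be a sequence given by Thm. 1 for the OT rule. Solve Eq. (1) backward from $\gamma^{\otimes(K_n+1)}$ at time $\tau_n$. Then for all $d$ and $R$,*

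$$\sup_{\mu\in\mathcal P_{d,R}}\mathbb E\,\big|x(0)-T_\mu(x(\tau_n))\big|^2\longrightarrow0.$$

*The error is unchanged if the data are embedded in a larger Euclidean space by any linear isometry.*

The proofs occupy Secs. A–F. A short, strong pulse of $h_k$ runs Hamiltonian dynamics with potential $V=-\log p_t$ and momentum $y_k$. Commutators of pulses rotate memory variables into one another, with matrix-valued angles built from derivatives of $V$ (Sec. C).

These matrices determine each indecomposable factor of $\mu$ up to a rigid motion. A noncommutative Stone–Weierstrass theorem then shows that they approximate the inverse Jacobian of a map encoding $\Pi_\mu$, for all $\mu$ simultaneously (Secs. B and D). Further commutators, averaged over many memory variables, integrate this Jacobian and write the desired noise sample into $y_1$ (Sec. E).

## 5 GENERATIVE MODELING WITH FRACTIONAL NOISE

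Let $\Phi:[0,1]\to[0,\infty)$ be continuous with $\Phi(0)=1$ and $\Phi(1)=0$. Let $N$ be independent of the data. Its coordinates are independent copies of a continuous centered Gaussian process that starts at zero and has variance one at time one. Consider the interpolant

$$X^\star(t)=\Phi(t)X(0)+N(t).\tag{4}$$

Examples are $(1-t)X(0)+B_H(t)$ for every $H\in(0,1)$, and its straight-line limit at $H=1$.

**Theorem 2 (Fractional interpolants with a prescribed coupling)** *Fix an interpolant (4) and a natural rule $\Pi$. There are systems $Z_n=(X_n,Y)$ of the form (3) on $[0,1]$, with autonomous Gaussian $Y$ and with coefficients independent of the data and of the dimension, such that:*

1. *For every compactly supported $\mu$, we have $X_n\Rightarrow X^\star$ in $C([0,1];\mathbb R^d)$.*
2. *Under the probability flow of $Z_n$, the law of $(x(0),x(1))$ tends to $\Pi_\mu$ in $W_2$, uniformly on each $\mathcal P_{d,R}$.*

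The proof is in Sec. F. The limiting law of the forward process and the limiting coupling of the deterministic sampler can therefore be chosen independently. In particular, every Hurst index is compatible with OT.

## 6 CONCLUSION

Gaussian memory that is invisible in the forward process can determine how the probability flow pairs noise with data. For bounded data and exact scores, data-independent all-pass lifts approximate exactly the natural coupling rules. Optimal transport is one of them.

**Limitations and future work.** The proof uses compactness, so it gives no rate and no practical sampler. We do not treat score errors or time discretization. Our results concern endpoints, and the trajectories oscillate rapidly during the pulses. Thm. 2 uses new Markovian approximations and says nothing about the specific coefficients of GFI. It remains open whether a bounded number of memory variables suffices.

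## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI system. It has not been refereed or machine-checked.

# APPENDIX

## A THE LIFT AND THE NECESSITY OF NATURALITY

**Proof of Prop. 1.** The process $(\hat B,Y)$ is centered Gaussian, is independent of $X(0)$, and has i.i.d. coordinates. The drift of $Y$ is $-hh^{\mathsf T}Y$. In one coordinate, put $\Sigma=\mathrm{Cov}\,Y(t)$, $r=\mathrm{Cov}(Y(t),\hat B(t))$ and $v=\mathrm{Var}\,\hat B(t)$. Then

$$\dot\Sigma=2hh^{\mathsf T}-hh^{\mathsf T}\Sigma-\Sigma hh^{\mathsf T},\qquad \dot r=-hh^{\mathsf T}r+\sqrt2(\Sigma-I)h,\qquad \dot v=1+2\sqrt2\,h^{\mathsf T}r.$$

Hence $\Sigma=I$, $r=0$ and $v=t$. For $s\le t$, both $Y(t)$ and $\hat B(t)-\hat B(s)$ are linear in $Y(s)$ and in the increments of $B$ after $s$. They are therefore uncorrelated with $\hat B(s)$. This proves the first two claims.

The joint score is thus $(s_t(x),-y)$, and $G=\sqrt2(1,-h)$. Write $\bar y=\sum_kh_ky_k$. The drift is $(-x+2\bar y,-h\bar y)$. Subtracting $(1,-h)(s_t(x)+\bar y)$ gives Eq. (1).

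This equation is Lipschitz in space on compact subintervals of $(0,\tau]$, so its flow has marginals $p_t\otimes\gamma^{\otimes K}$. By Eq. (2) and Jensen's inequality, $\|s_t\|_{L^2(p_t)}\le\sqrt d/\sigma_t$. Where $h=0$ we obtain $\|\dot x(t)\|_{L^2}\le R+\sqrt d+\sqrt d/\sigma_t$, which is integrable at zero. So $x(0)$ exists almost surely and has law $\mu$. Moreover,

$$\|x(\delta)-x(0)\|_{L^2}\le C_{d,R}\sqrt\delta\qquad\text{if }\delta\le1\text{ and }h=0\text{ on }[0,\delta).\tag{5}$$

□

**Proof of necessity in Thm. 1.** Fix $h$. For $t>0$, the law of $(x(t),x(\tau))$ is continuous in $\mu$, by continuous dependence for ODEs. By Eq. (5), so is $\Gamma^h_\mu$. Uniform convergence gives (N1).

Eq. (1) commutes with orthogonal maps and decouples for product data. This gives (N3) and the orthogonal part of (N2).

Translating the data by $x_*$ replaces $x(t)$ by $x(t)+c_tx_*$. For a point mass at $x_*\ne0$, convergence of the second marginal forces $c_{\tau_n}x_*\to0$. Hence $\tau_n\to\infty$, and the translation part of (N2) follows. □

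## B A COUPLING AS A DIFFEOMORPHISM

In Secs. B–E we fix a natural rule $\Pi$ and $\delta\in(0,1]$. We write $c=c_\delta$, $\sigma=\sigma_\delta$ and $V=-\log p_\delta$.

For $(X,\xi)\sim\Pi_\mu$, put $\tilde X=cX+\sigma n$ and $\tilde\xi=c\xi+\sigma n'$, where $n,n'$ are further independent standard Gaussians. Their joint law $\Pi^\delta_\mu$ couples $p_\delta$ and $\gamma$, and

$$W_2(\Pi^\delta_\mu,\Pi_\mu)\le C_{d,R}\sqrt\delta.\tag{6}$$

**Lemma 1 (Encoding map)** *There are smooth diffeomorphisms $\Theta_\mu=(\Theta^1_\mu,\Theta^2_\mu)$ of $\mathbb R^d\times\mathbb R^d$ with the following properties.*

1. *If $(x,u)\sim p_\delta\otimes\gamma$, then $\Theta_\mu(x,u)\sim\gamma\otimes\gamma$ and $(x,\Theta^1_\mu(x,u))\sim\Pi_\mu^\delta$.*
2. *The map $\Theta$, its derivatives and its inverse are jointly continuous on $\mathcal P_{d,R}\times\mathbb R^{2d}$.*
3. *If $\mu'=\mathrm{Law}(QX+x_*)$, then $\Theta_{\mu'}(Qx+cx_*,Qu)=(Q\oplus Q)\Theta_\mu(x,u)$. For product data, $\Theta$ acts factor by factor.*
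4. *If $\mu$ is the point mass at $x_*$, then $\Theta_\mu(x,u)=(u,(x-cx_*)/\sigma)$.*

**Proof.** For a law $\lambda$, let $\lambda_t$ be its OU evolution. Let $\mathcal E_\lambda$ be the flow map of $\dot z=-z-\nabla\log\lambda_t(z)$ from time $\delta$ to time $\infty$. This is the heat-flow construction of Kim & Milman (2012). We apply it to

$$\alpha_x=\mathrm{Law}(\xi\mid\tilde X=x),\qquad \beta_\eta=\mathrm{Law}(X\mid\tilde\xi=\eta).$$

Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I)$. The following estimates are uniform in $\mu\in\mathcal P_{d,R}$ and $t\ge\delta$, and locally uniform in $x$ and $\eta$.

The density of $\alpha_x$ relative to $\gamma$ is $f_x(\xi)=\mathbb E[\varphi(x-cX)\mid\xi]/p_\delta(x)$. Since $X$ is bounded, $f_x$ lies between two positive constants and has bounded $x$-derivatives. The velocity is $-\nabla\log O_tf_x$, where $O_t$ is the OU semigroup. Mehler's formula gives $\|\nabla^kO_tf\|_\infty\le C_k(c_t/\sigma_t)^k\|f\|_\infty$. So the velocity and all its $(z,x)$-derivatives are $O(e^{-t})$.

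For $\beta_\eta$, the velocity is $(c_t^2z-c_tm)/\sigma_t^2$, where

$$m=\frac{\mathbb E[X\omega]}{\mathbb E[\omega]},\qquad \omega=\varphi(\eta-c\xi)\exp\Big(\frac{2c_t\,z\cdot X-c_t^2|X|^2}{2\sigma_t^2}\Big).$$

It is $O(e^{-t}(1+|z|))$. All its $(z,\eta)$-derivatives are $O(e^{-t})$, locally uniformly in $z$.

In both cases, the substitution $r=e^{-t}$ gives an ODE on a finite interval, with linear growth and locally bounded derivatives. Its coefficients and their derivatives are continuous in $\mu$ by (N1), because they are rational functions of integrals of bounded continuous functions against $\Pi_\mu$. Thus $\mathcal E_{\alpha_x}$ and $\mathcal E_{\beta_\eta}$ are diffeomorphisms. They and their inverses are smooth jointly with the parameter $x$ or $\eta$, with all derivatives continuous in $\mu$.

Since $\lambda_t\Rightarrow\gamma$, the map $\mathcal E_\lambda$ sends $\lambda_\delta$ to $\gamma$. Also, $(\alpha_x)_\delta$ and $(\beta_\eta)_\delta$ are the two conditional laws of $\Pi^\delta_\mu$. Define

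$$\Theta_\mu(x,u)=\big(\eta,\mathcal E_{\beta_\eta}(x)\big),\qquad \eta=\mathcal E_{\alpha_x}^{-1}(u).$$

This is a composition of two triangular diffeomorphisms, and it satisfies 1 and 2. Conditioning and heat flows commute with rigid motions and products, so (N2) and (N3) give 3. For a point mass, $\alpha_x=\gamma$ and $\beta_\eta=\mu$, which gives 4. □

We write $A=(\nabla\Theta_\mu)^{-1}$ and denote its four $d\times d$ blocks by $A_{ab}$, for $a,b\in\{1,2\}$.

## C ROTATIONS GENERATED BY THE SCORE

Fix $d$ and $R$. We use two infinite lists of memory variables in $\mathbb R^d$, namely $w=(w_0,w_1,\dots)$ and $y=(y_1,y_2,\dots)$. Each approximation will use only finitely many of them.

Enumerate the vector components of $z=(x,w,y)$ as $z_1,z_2,\dots$, and put $\rho(z,z')=\sum_j2^{-j}\min(1,|z_j-z_j'|)$. Under $\mathbb P_\mu$, the components are independent, $x\sim p_\delta$, and each memory variable has law $\gamma$. The family $(\mathbb P_\mu)_{\mu\in\mathcal P_{d,R}}$ is tight.

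A *gate* is a jointly continuous map $(\mu,z)\mapsto\Psi_\mu(z)$ such that each $\Psi_\mu$ preserves $\mathbb P_\mu$. We compare gates by

$$\mathrm{dist}(\Psi,\Psi')=\sup_{\mu\in\mathcal P_{d,R}}\mathbb E_\mu\,\rho\big(\Psi_\mu(z),\Psi'_\mu(z)\big).$$

For a memory variable $v$, the Hamiltonian field $L_v=v\cdot\nabla_x-\nabla V(x)\cdot\nabla_v$ has a flow $e^{tL_v}$ consisting of gates. A *word* is a finite composition of such flows, with real times that do not depend on $\mu$. A gate is *realizable* if it is a limit of words.

Realizable gates are closed under limits. They are also closed under composition. Indeed, if $\Psi_n\to\Psi$ and $\Psi_n'\to\Psi'$, then measure preservation gives

$$\mathrm{dist}(\Psi_n\Psi_n',\Psi\Psi')\le\mathrm{dist}(\Psi_n,\Psi)+\mathrm{dist}(\Psi\Psi_n',\Psi\Psi').$$

The last term tends to zero by tightness and by uniform continuity of $\Psi$ on compact sets. Tightness also shows that uniform convergence on compact sets implies convergence in $\mathrm{dist}$.

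We use the Taylor expansion

$$e^{-\theta L'}\circ e^{-\theta L}\circ e^{\theta L'}\circ e^{\theta L}(z)=z+\theta^2[L,L'](z)+O(\theta^3\kappa^3).\tag{7}$$

Here $[L,L']=LL'-L'L$, the number $\kappa$ bounds both fields and their first three derivatives on the unit ball around $z$, and $\theta\kappa$ is small.

For a $d\times d$ matrix $P$ and distinct memory variables $v,v'$, define

$$\Omega_{v,v'}(P)=(Pv')\cdot\nabla_v-(P^{\mathsf T}v)\cdot\nabla_{v'}.$$

If $P$ does not depend on $(v,v')$, this field rotates that pair. For such $P$ and a third memory variable $v''$, direct calculation gives

$$[L_v,L_{v'}]=\Omega_{v,v'}(\nabla^2V),\qquad [L_{v''},\Omega_{v,v'}(P)]=\Omega_{v,v'}(L_{v''}P).\tag{8}$$

Call a continuous matrix function $P(\mu,x,w)$ *admissible* if $e^{t\Omega_{y_k,y_l}(P)}$ is realizable for all $t\in\mathbb R$ and all $k\neq l$. Let $\mathcal A$ be the real algebra generated by the symmetric matrix functions

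$$L_{w_{j_1}}\cdots L_{w_{j_r}}\nabla^2V,\qquad r\ge0,\quad j_1,\dots,j_r\ge0.$$

It is closed under transposition. By the Leibniz rule, it is also closed under each $L_{w_j}$.

**Lemma 2 (Admissible angles)** *Every element of $\mathcal A$ is admissible. If admissible functions converge to a continuous function in $\mathbb P_\mu$-probability, uniformly in $\mu$, then the limit is admissible.*

**Proof.** The second claim follows from $\|e^S-e^{S'}\|\le\|S-S'\|$ for antisymmetric matrices $S,S'$.

Iterate Eq. (7) $n$ times with $L=L_{y_k}$, $L'=L_{y_l}$ and $\theta^2=t/n$. By Eq. (8), this is a consistent one-step scheme for $\Omega_{y_k,y_l}(\nabla^2V)$, so it converges to that flow uniformly on compact sets. Exchanging $k$ and $l$ gives negative times. Thus $\nabla^2V$ is admissible.

Let $P\in\mathcal A$ be admissible. Conjugating its rotations by $e^{tL_{w_j}}$ shows that $P\circ e^{tL_{w_j}}$ is admissible.

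Rotations of the $y$ variables leave $(\mu,x,w)$ fixed. They are the exponentials of the matrices $S_{kl}(P)=E_{kl}\otimes P-E_{lk}\otimes P^{\mathsf T}$, where $E_{kl}$ are matrix units. For distinct $k,l,m$,

$$[S_{kl}(P),S_{lm}(P')]=S_{km}(PP').$$

The product and commutator formulas for matrix exponentials therefore show that admissible functions form an algebra.

In particular, $(P\circ e^{tL_{w_j}}-P)/t$ is admissible. It tends to $L_{w_j}P$ uniformly on compact sets. By induction, all generators of $\mathcal A$ are admissible, and hence so are all its elements. □

## D WHAT THE ROTATIONS CAN DISTINGUISH

Let $\mathcal W$ be the set of sequences $w$ with $n^{-1}\sum_{j<n}w_jw_j^{\mathsf T}\to I$. It has probability one. A *point* is a triple $p=(\mu,x,w)$ with $w\in\mathcal W$. We evaluate $A_{ab}(p)$ at $(x,u)=(x,w_0)$.

Elements of $\mathcal A$ are given by expressions that make sense in every dimension. Under a rigid motion of a point with orthogonal part $Q$, they are conjugated by $Q$. For product data they are block diagonal, and each block is the same expression evaluated on that factor. By Lemma 1, the functions $A_{ab}$ have both properties as well.

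**Lemma 3 (Rigidity)** *Let $p,p'$ be points. If a matrix $C$ satisfies $CP(p)=P(p')C$ for all $P\in\mathcal A$, then $CA_{ab}(p)=A_{ab}(p')C$ for all $a,b$.*

**Proof.** *Step 1: some elements of $\mathcal A$.* For $r\ge0$, put

$$M(v_1,\dots,v_r)=\partial_{v_1}\cdots\partial_{v_r}\nabla^2V(x).$$

For a finite index set $J$, let $w_J=(w_j)_{j\in J}$. Applying $L_{w_j}$ to $\nabla^2V$ once for each $j\in J$ shows that $M(w_J)\in\mathcal A$. More generally, let $J,J_1,\dots,J_s,\{n\}$ be pairwise disjoint, with $s\ge0$. We claim that

$$M\big(M(w_{J_1})\cdots M(w_{J_s})\,w_n,\;w_J\big)\in\mathcal A.\tag{9}$$

For $s=0$ this was just shown. For the induction step, take the element with $s-1$ factors and an unused index $n'$ in place of $n$. Applying $\Omega_{w_{n'},w_n}(M(w_{J_s}))$ replaces $w_{n'}$ by $M(w_{J_s})w_n$. By Eq. (8), this operator is an iterated commutator of the fields $L_{w_j}$, so it preserves $\mathcal A$.

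*Step 2: reduction to irreducible factors.* Every tail of $w$ spans $\mathbb R^d$. We can therefore choose arbitrarily many disjoint finite blocks of indices, each of which spans. By multilinearity, $\mathcal A(p)$ contains all matrices $M(v_1,\dots,v_r)$. By analyticity, these have the same linear span as the Hessians $\nabla^2V(\tilde x)$, $\tilde x\in\mathbb R^d$.

Split $\mathbb R^d$ orthogonally into minimal subspaces $E_i$ that are invariant under all these Hessians. Then $V$ is a sum of functions on the $E_i$. Thus $p_\delta$ is a product, and characteristic functions show that $\mu$ is a product too. Split $p'$ in the same way into subspaces $E'_j$.

Each block $C_{ji}:E_i\to E_j'$ satisfies the hypothesis for the corresponding factors. Since $\mathcal A$ is closed under transposition, the symmetric matrices $C_{ji}^{\mathsf T}C_{ji}$ and $C_{ji}C_{ji}^{\mathsf T}$ commute with irreducible families. They are therefore scalar, and $C_{ji}$ is zero or a multiple of a surjective isometry.

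It suffices to treat one nonzero block. After rigid motions, we may assume that both points live on one space $E$, that both families of Hessians are irreducible, that $x=x'=0$, and that

$$P(p)=P(p')\qquad\text{for all }P\in\mathcal A.$$

We must show that $A(p)=A(p')$. Primes will denote objects at $p'$.

*Step 3: comparing derivatives.* The spaces $\mathrm{span}\{(w_j,w_j'):j\ge m\}$ decrease with $m$. They equal a fixed space $\mathcal G_0\subset E\oplus E$ for all $m\ge m_0$. Both projections of $\mathcal G_0$ onto $E$ are surjective. Using disjoint spanning blocks again, we obtain

$$M(v_1,\dots,v_r)=M'(v'_1,\dots,v'_r)\qquad\text{for }(v_i,v_i')\in\mathcal G_0.\tag{10}$$

Hence the Hessians of $V$ and of $V'$ generate the same irreducible unital algebra $\mathcal B$. Put

$$\mathcal G=\mathrm{span}\{(gv,gv'):g\in\mathcal B,\ (v,v')\in\mathcal G_0\}.$$

The elements (9) are multilinear in the memory variables they contain, so the same argument gives

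$$M(v,v_1,\dots,v_r)=M'(v',v_1',\dots,v'_r)\qquad\text{for }(v,v')\in\mathcal G,\ (v_i,v_i')\in\mathcal G_0.\tag{11}$$

By Eq. (10), $V$ is quadratic if and only if $V'$ is. In that case the bounded posterior mean in Eq. (2) is affine, hence constant. The posterior covariance then vanishes, so $\mu$ and $\mu'$ are point masses. Property 4 of Lemma 1 gives $A(p)=A(p')$.

Assume from now on that neither potential is quadratic. Then, for $e\in E$,

$$M(ge,v_1,\dots,v_r)=0\ \text{ for all }g\in\mathcal B,\ r\ge0,\ v_i\in E\quad\Longrightarrow\quad e=0.\tag{12}$$

Otherwise $\mathcal Be=E$ by irreducibility, and all derivatives of $V$ of order at least three would vanish at $0$. The same implication holds for $M'$.

*Step 4: the memory sequences eventually agree, up to sign.* The space $\mathcal G$ is invariant under $g\oplus g$ for $g\in\mathcal B$. By Eqs. (11) and (12), it contains no nonzero vector $(e,0)$ or $(0,e)$. It is therefore the graph of an invertible map $\Lambda$ that commutes with $\mathcal B$. Its transpose also commutes with $\mathcal B$, so $\Lambda=\lambda I+S$, where $S$ is antisymmetric and commutes with $\mathcal B$.

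We use the classical braid argument to show that $S=0$. Let $D$ be the symmetric trilinear form $\nabla^3V(\tilde x)$ at any $\tilde x$. Since $S$ commutes with all Hessians,

$$D(Sv_1,v_2,v_3)=-D(v_1,Sv_2,v_3)=D(v_1,v_2,Sv_3)=-D(Sv_1,v_2,v_3).$$

Thus $\partial_{Sv}\nabla^2V\equiv0$ for all $v$. As $gSv=Sgv$, Eq. (12) gives $S=0$.

Hence $w_j'=\lambda w_j$ for $j\ge m_0$. Both sequences have limiting empirical covariance $I$, so $\lambda=\pm1$. Reflecting $p'$ by $-I$ changes neither $P(p')$ nor $A_{ab}(p')$. We may therefore assume $\lambda=1$.

*Step 5: the data and $w_0$ agree.* Now Eq. (10) and analyticity give $\nabla^2V\equiv\nabla^2V'$. So $\nabla V'-\nabla V$ is a constant vector $e$.

Let $P$ be an element (9) whose indices are all at least $m_0$. It is the same function of $(x,w)$ for $\mu$ and for $\mu'$, and its arguments agree at the two points. Consequently,

$$0=(L_{w_n}P)(p)-(L_{w_n}P)(p')=M\big(M(w_{J_1})\cdots M(w_{J_s})\,e,\;w_J\big).$$

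Multilinearity and Eq. (12) give $e=0$. Hence the smoothed densities agree, and $\mu=\mu'$.

Finally, use (9) with $n=0$ and all other indices at least $\max(m_0,1)$. The equality $P(p)=P(p')$ gives the same identity with $w_0-w_0'$ in place of $e$. Thus $w_0=w_0'$, and $A(p)=A(p')$. □

We now use the Stone–Weierstrass theorem of Kaplansky (1951); see Dixmier (1977, §11.1). It states: *if a C\*-subalgebra of a type I C\*-algebra $\mathcal D$ separates the pure states of $\mathcal D$ from one another and from zero, then it equals $\mathcal D$.*

**Lemma 4 (The inverse Jacobian is admissible)** *The constant function $I$ and the four functions $A_{ab}$ are admissible.*

**Proof.** For two points $p,p'$, consider the algebra $\{P(p)\oplus P(p'):P\in\mathcal A\}$. It is closed under transposition. It has no common null vector, because a common null vector of all Hessians would make $V$ affine along a line, contrary to Eq. (2). So it contains the identity and equals its bicommutant.

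A matrix in its commutant has four blocks, each of which satisfies the hypothesis of Lemma 3 for a pair of points from $\{p,p'\}$. By that lemma, $A_{ab}(p)\oplus A_{ab}(p')$ lies in the bicommutant. Thus $I$ and each $A_{ab}$ can be matched at any two points by an element of $\mathcal A$.

Let $\mathcal K\subset\mathcal P_{d,R}\times\mathbb R^d\times\mathcal W$ be compact. Let $\mathcal D\subset C(\mathcal K;\mathbb C^{d\times d})$ be the C\*-algebra generated by $\mathcal A$, $I$ and the $A_{ab}$. Its irreducible representations have dimension at most $d$, so it is of type I. Each of its pure states extends to a pure state of $C(\mathcal K;\mathbb C^{d\times d})$, and hence has the form $P\mapsto\langle P(p)v,v\rangle$.

The two-point matching property passes to sums, products and adjoints. It also passes to limits, since the values at two points form a finite-dimensional space. So every element of $\mathcal D$ is matched at any two points by an element of the complex span of $\mathcal A$. This span therefore separates the pure states and zero, and Kaplansky's theorem shows that it is dense in $\mathcal D$.

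Taking real parts, we approximate $I$ and $A_{ab}$ uniformly on $\mathcal K$ by elements of $\mathcal A$. Choose $\mathcal K$ as the product of $\mathcal P_{d,R}$, a large closed ball, and a compact subset of $\mathcal W$ of probability close to one. We obtain convergence in probability, uniformly in $\mu$, and Lemma 2 applies. □

## E WRITING THE COUPLING INTO MEMORY

Put $q=(q_1,q_2)=(x,w_0)$ and $\mathbf y=(y_1,y_2)$.

**Proposition 2 (Exchange)** *The gate that maps $(q,\mathbf y)$ to $\big(\Theta_\mu^{-1}(-\mathbf y),\Theta_\mu(q)\big)$ and fixes all other variables is realizable.*

**Proof.** By Lemma 1, this map is a gate. Put $W(q)=V(x)+|w_0|^2/2$. For $k\ge3$ and $a,b\in\{1,2\}$, define

$$L_k^a=y_k\cdot\nabla_{q_a}-\nabla_{q_a}W\cdot\nabla_{y_k},\qquad \Omega_k^{ab}=\Omega_{y_k,y_b}(A_{ab}).$$

The flow of $L^1_k$ is a word. The flows of $\Omega_k^{ab}$ are realizable by Lemma 4. So is the flow of $L_k^2=\Omega_{w_0,y_k}(I)$, because $I$ is admissible and exchanging the names of two memory variables preserves realizability.

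The bracket $[L_k^a,\Omega_k^{ab}]$ moves only $q_a$, $y_b$ and $y_k$. Its $q_a$-component is $-A_{ab}y_b$, and its $y_b$-component is

$$A_{ab}^{\mathsf T}\nabla_{q_a}W-\big((y_k\cdot\nabla_{q_a})A_{ab}\big)^{\mathsf T}y_k.$$

Let $f(\zeta,y_k)$ be the component along $\zeta=(q,\mathbf y)$ of the sum of the four brackets. Its mean $\bar f$ over $y_k\sim\gamma$ is the vector field

$$\dot q=-A\mathbf y,\qquad \dot{\mathbf y}\cdot e_j=-e^{W}\operatorname{div}\big(e^{-W}Ae_j\big),\quad j=1,\dots,2d,$$

where $e_j$ are the standard basis vectors.

For a test function $\psi$, we have $(Ae_j)\cdot\nabla(\psi\circ\Theta)=(\partial_j\psi)\circ\Theta$. Since $\Theta(q)$ is standard Gaussian, integration by parts gives

$$\mathbb E\big[(Ae_j)\cdot\nabla(\psi\circ\Theta)\big]=\mathbb E\big[(\Theta\cdot e_j)\,\psi\circ\Theta\big].$$

Hence the second equation of the mean field is $\dot{\mathbf y}=\Theta(q)$. In the coordinate $\eta=\Theta(q)$, the mean field is the rotation $\dot\eta=-\mathbf y$, $\dot{\mathbf y}=\eta$. At time $\pi/2$ it gives the required gate.

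It remains to realize the mean, which we do by the ODE method of stochastic approximation (Kushner & Yin, 2003). Let $n\ge2$ and $\theta^2=\pi/(2n)$. In step $i=1,\dots,n$, apply the four commutators (7) with $k=n+i$. The resulting gate is realizable, and each step uses a fresh Gaussian vector $y_{n+i}$.

Let $\zeta_i$ be the state after $i$ steps. Let $\bar\zeta_i$ be the mean flow at time $i\theta^2$, with the same initial value. Restrict that value to a compact set. By Lemma 1, the mean trajectories stay in a ball that does not depend on $\mu$. On a slightly larger ball, $f(\cdot,v)$ and its Lipschitz constant are bounded by $C(1+|v|^2)$.

With probability tending to one, $|y_{n+i}|\le\log n$ for all $i\le n$. On this event, and as long as $|\zeta_{i-1}-\bar\zeta_{i-1}|\le1$, Eq. (7) gives

$$\zeta_i=\zeta_{i-1}+\theta^2f(\zeta_{i-1},y_{n+i})+O(\theta^3\log^3n).$$

Also $\bar\zeta_i=\bar\zeta_{i-1}+\theta^2\bar f(\bar\zeta_{i-1})+O(\theta^4)$. Up to and including the first step at which the error exceeds one, the discrete Grönwall inequality yields

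$$|\zeta_i-\bar\zeta_i|\le\big(\Delta_n+C\theta\log^3n\big)\exp\Big(C\theta^2\sum_{j=1}^n\big(1+|y_{n+j}|^2\big)\Big),$$

where

$$\Delta_n=\max_{i\le n}\Big|\theta^2\sum_{j=1}^i\big(f(\bar\zeta_{j-1},y_{n+j})-\bar f(\bar\zeta_{j-1})\big)\Big|.$$

Given $\zeta_0$, the summands are independent and centered, with bounded variances. Doob's inequality gives $\mathbb E\Delta_n^2=O(1/n)$. The exponent in the Grönwall bound has bounded mean. Thus $\max_i|\zeta_i-\bar\zeta_i|\to0$ in probability, uniformly in $\mu$.

Tightness removes the restriction on $\zeta_0$. The only other variables changed are $y_{n+1},\dots,y_{2n}$, whose total weight in $\rho$ tends to zero. The gates therefore converge in $\mathrm{dist}$ to the required one. □

## F PROOFS OF THE MAIN RESULTS

**Proof of sufficiency in Thm. 1.** Fix $d$, $R$ and $\varepsilon\in(0,1]$. Choose $\delta\le\varepsilon$ so that the bounds (5) and (6) are at most $\varepsilon$. The random vectors compared below have uniformly bounded fourth moments. Convergence in probability, uniformly in $\mu$, therefore implies uniform convergence in $L^2$.

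By Prop. 2, there is a word $e^{t_mL_{v_m}}\circ\cdots\circ e^{t_1L_{v_1}}$ whose $y_1$-component is within $\varepsilon$ of $\Theta_\mu^1(x,w_0)$ in $L^2(\mathbb P_\mu)$, for all $\mu\in\mathcal P_{d,R}$. Take $y_1$, $w_0$ and the other variables in this word as the $K$ memory variables of the lift.

Starting at time $\delta$, use $m$ consecutive intervals of length $\ell\le\delta/m$. On the $i$-th interval, set the component of $h$ belonging to $v_i$ equal to $t_i/\ell$. Set $h=0$ at the other times up to $2\delta$.

After each interval is rescaled to unit length, the vector field of Eq. (1) tends to $t_iL_{v_i}$ as $\ell\to0$, uniformly on compact sets and in $\mu$. The flow therefore tends to the word. For small $\ell$,

$$\big\|y_1(2\delta)-\Theta^1_\mu(x(\delta),w_0(\delta))\big\|_{L^2}\le2\varepsilon.$$

Property 1 of Lemma 1 and the bounds (5) and (6) now give

$$\sup_{\mu\in\mathcal P_{d,R}}W_2\big(\mathrm{Law}(x(0),y_1(2\delta)),\Pi_\mu\big)\le4\varepsilon.\tag{13}$$

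Keep $h=0$ until time $\tau-\ell'$, so that $y_1$ stays constant. On $[\tau-\ell',\tau]$, set $h_1=\pi/(2\ell')$. By Eq. (2), $s_t(x)\to-x$ as $t\to\infty$, locally uniformly in $x$ and uniformly in $\mu$. As $\tau\to\infty$ and $\ell'\to0$, the last pulse therefore tends to the map $(x,y_1)\mapsto(y_1,-x)$.

The laws entering this pulse are tight. So we can arrange $\|x(\tau)-y_1(2\delta)\|_{L^2}\le\varepsilon$, and then $W_2(\Gamma^h_\mu,\Pi_\mu)\le5\varepsilon$ on $\mathcal P_{d,R}$.

The same bound holds in lower dimensions. To see this, take the product of the data with a point mass at zero, use that both $\Gamma^h$ and $\Pi$ preserve products, and project. Finally, let $h^n$ be the lift obtained for $d=R=n$ and $\varepsilon=1/n$. □

**Proof of Cor. 1.** Since $\gamma\ll p_{\tau_n}$, the limit $x(0)$ exists almost surely and lies in the support of $\mu$. The Gaussian start changes the law of the trajectory by at most $\mathrm{TV}(p_{\tau_n},\gamma)$. This tends to zero uniformly on $\mathcal P_{d,R}$, because $\tau_n\to\infty$.

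By compactness, it suffices to consider subsequences along which the data laws $\mu_n$ converge to some $\mu$. Write $\xi=x(\tau_n)\sim\gamma$. By Thm. 1 and (N1), the laws of $(x(0),\xi)$ and of $(T_{\mu_n}(\xi),\xi)$ both converge weakly to the law of $(T_\mu(\xi),\xi)$.

The first components are bounded, and the second marginal is always $\gamma$. Approximating $T_\mu$ in $L^2(\gamma)$ by bounded continuous maps therefore shows that $x(0)-T_\mu(\xi)$ and $T_{\mu_n}(\xi)-T_\mu(\xi)$ both tend to zero in $L^2$. This proves the convergence.

For embedded data, Eq. (1) decouples along the subspace and its orthogonal complement. The complementary components of $x(0)$ and of $T_\mu$ are both zero, so the error is unchanged. □

**Proof of Thm. 2.** For $n\ge2$, take the lift $h^n$ constructed above and delete its last pulse. Call its data component $U$. The memory variables are constant after time $2\delta\le2/n$, and Eq. (13) holds with $\varepsilon=1/n$ for all $d,R\le n$.

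Let $N_n$ interpolate the values $0,0,N(2/n),\dots,N(1)$ linearly at the times $0,1/n,2/n,\dots,1$. Then $N_n\to N$ uniformly, almost surely. Gram–Schmidt orthogonalization, starting with $N(1)$, gives $N_n(t)=\sum_jf_j(t)\xi_j$ with finitely many independent $\xi_j\sim\gamma$. The scalar functions $f_j$ are Lipschitz and vanish on $[0,1/n]$. They satisfy $f_1(1)=1$ and $f_j(1)=0$ for $j>1$. If necessary, add memory variables with $h_j=0$ so that there is one for each $\xi_j$.

Since $\Phi(1)=0$, we can choose $\eta\in(0,1/(2n))$ and a positive Lipschitz function $\Phi_n$ such that $\Phi_n(0)=1$, $\|\Phi_n-\Phi\|_\infty\le1/n$, and

$$\sup_{t\ge1-\eta}\Phi_n(t)\cdot\sup_{\mu\in\mathcal P_{n,n}}\mathbb E\sup_{s\le\tau}|U(s)|\le\frac1n.\tag{14}$$

Let $\vartheta$ be the piecewise linear clock with $\vartheta(0)=0$, $\vartheta=2\delta$ on $[\eta,1-\eta]$, and $\vartheta(1)=\tau$. Define

$$X_n(t)=\Phi_n(t)\,U(\vartheta(t))+\sum_jf_j(t)\,Y_j(\vartheta(t)),\qquad Z_n=(X_n,Y\circ\vartheta).$$

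The process $Z_n$ arises from $(U,Y)$ by a time change and an invertible linear change of variables, both Lipschitz in time. It therefore solves an equation of the form (3).

The sum in $X_n$ equals $\sum_jf_j(t)Y_j(2\delta)$. By Prop. 1, it is independent of the data and has the law of $N_n$. The first term tends to $\Phi(t)X(0)$ uniformly in $t$, in probability. On $[0,1-\eta]$ this follows from $\delta\to0$. On $[1-\eta,1]$ it follows from Eq. (14) and $\Phi(1)=0$. This proves the first claim.

The probability flow commutes with the time change. It also commutes with an invertible linear change $Z\mapsto\Lambda(t)Z$, under which $G$ becomes $\Lambda G$ and the score is multiplied by $\Lambda^{-\mathsf T}$. If $(u,y)$ is the probability flow of $(U,Y)$, the endpoints of the new flow are thus

$$x(0)=u(0),\qquad x(1)=\Phi_n(1)\,u(\tau)+y_1(2\delta).$$

Here $\Phi_n(1)\le1/n$ and $\|u(\tau)\|_{L^2}\le R+\sqrt d$. The second claim follows from Eq. (13). □
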